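# Optimal Leakage of Cost-Bounded Repair for Omega-regular Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair machine rewrites the traces of a Kripke structure, at a cost, so that they satisfy an ω-regular specification. This paper asks how much a repair must reveal about the original trace when its cost is bounded by a threshold. We consider deterministic repairs without lookahead, and measure leakage as the exponential growth rate, per system step, of the number of distinct outputs. For the mean cost semantics, we express the whole trade-off between cost and leakage as a finite min–max combination of convex functions, each a Legendre-type transform of a *pressure* of the repair game. For the mean, supremum, limit superior and discounted-sum semantics, we show that the least leakage is attained whenever a repair exists, and that it is computable to any precision without relaxing the cost threshold. These results allow letter-to-string and erasing rewritings. Exact computation is impossible: whether the least leakage is below one bit per step is undecidable, both for letter-to-letter machines with mean costs and for erasing machines without costs.

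## 1 Introduction

When a system violates an ω-regular specification, one remedy is to rewrite its traces as they are produced. Dave, Krishna, Murali and Trivedi [7] describe the available rewritings by a weighted transducer, called a repair machine. They ask for a strategy that repairs every trace within a cost threshold, and they propose side-channel mitigation as an application. A specification, however, constrains each trace separately, whereas what an eavesdropper learns depends on how many traces remain distinguishable. *This paper determines how little a repair can leak when its cost is bounded by a threshold.*

The 3D printer of [7] shows the difference. It idles (⊥) or prints squares (□) and triangles (△), and its repair machine may append the sound of the other shape. Each rewriting begins with the letter just read. Two traces therefore receive different outputs from the step at which they first differ. Every repair by that machine reveals the entire trace, whatever its cost. Once rewritings can merge behaviors, a real optimization problem appears.

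**Example 1.** Let the printer perform ⊥, □ and △ in any order. An action can be left audible at cost 0. Either shape can be muffled to ◇ at cost 1. Any action can be drowned in noise # at cost 2. There is no further specification, and the mean cost must be at most τ.

For τ = 1, drowning every second action leaks ½ log 3 ≈ 0.79 bits per step. It is better to muffle the shapes, leave ⊥ audible, and spend each saving on drowning the next action. The outputs then form $(◇+⊥\#)^\omega$, and the leakage is $\log\varphi\approx0.69$, where $\varphi$ is the golden ratio. Our results show that this is optimal, and that for every $\tau\ge0$ the least leakage is
$$\max\{\,0,\ (2-\tau)\log\varphi,\ \log 3-\tau\,\}.$$

Three features make the general problem difficult. The threshold binds each play, while leakage is a property of the set of all plays. Plays with the same output may have accumulated very different costs. Finally, the output does not show where one rewriting ends and the next begins.

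**Contributions.** Let $H(\tau)$ be the least leakage of a deterministic repair without lookahead whose cost is at most τ. Thresholds and discount factors are rational.

- **Leakage Synthesis.** For mean costs we characterize $H$ through pressures (Theorems 1 and 2). For all four cost semantics of [7], a repair of least leakage exists whenever any repair does (Theorems 2 and 3).
- **Leakage Approximation.** For all four semantics, $H(\tau)$ is computable to any precision. For mean costs, we can also compute a finite-memory repair that is within any ε of both the threshold and the least leakage (Theorem 4).
- **Leakage Comparison.** For each of the four semantics, it is undecidable whether $H(\tau)<1$ (Theorem 5).

The main text explains the arguments, and the Appendix gives complete proofs.

**Related Work.** The closest model is the entropy game of Asarin et al. [3], studied further in [1], in which one player minimizes the growth rate of a set of plays. These games count plays rather than their images, and impose no cost or liveness constraint on individual plays. Their values are spectral radii and can be compared exactly with rationals, which Theorem 5 rules out here. We use their technique of matrices with independently chosen rows, which also appears in [4]. Mean-payoff parity games [5] combine cost and liveness but have no notion of leakage. Our treatment of priorities follows the recursion of [5, 18].

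Wu and Lafortune [17] minimize the cost of insertions that enforce opacity, and Kupferman, Leshkowitz and Shamash Halevy [11] synthesize systems that hide secrets within a budget. Secrecy is Boolean in both. Tizpaz-Niari, Černý and Trivedi [16] optimize entropy measures under an overhead bound, over finitely many classes of timing observations. Neuhoff and Gilbert [14] show that time-sharing between two memoryless codes is optimal for causal coding of a memoryless random source under expected distortion. Our cost bound holds on every trace, and our optimal strategies react to the cost already paid.

The quadratic potential behind Theorem 1 is borrowed from the drift-plus-penalty method for queueing networks [13]. Theorem 5 combines the encoding of counters by weights [2, 9] with the reserve-counter idea for reset nets [10]. Its additional difficulty is that the repairer, unlike the player in [9], sees everything. Approximability together with undecidability is also known for distance automata and tropical matrices [6, 8]. We know of no earlier algorithm for the least leakage rate under a mean cost bound on every trace.

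## 2 Preliminaries

Logarithms are binary, $\rho(M)$ is the spectral radius of a matrix $M$, and $\|\cdot\|$ is the maximum norm.

**Systems and Repair Machines.** A Kripke structure $K$ is a finite graph with initial states, in which every state has a successor and a label in an alphabet $\Sigma$. A *repair machine* (RM) $T$ has finitely many states, some initial and some final, and finitely many transitions $(q,a,q',w,c)$. Such a transition reads $a\in\Sigma$, writes $w\in\Gamma^*$ and costs $c\in\mathbb N$. A run is accepting if it visits final states infinitely often. The RM is *letter-to-letter* if every $w$ has length one.

**Cost Semantics.** A cost sequence $c_0c_1\ldots$ is aggregated by one of
$$\mathsf{Mean}=\limsup_n\frac1n\sum_{i<n}c_i,\qquad \mathsf{Sup}=\sup_i c_i,\qquad \mathsf{LimSup}=\limsup_i c_i,\qquad \mathsf{DSum}=\sum_i\lambda^ic_i,$$
where $0<\lambda<1$ is rational.

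**Arenas.** An arena $G$ has a finite set $V$ of vertices. Each vertex has a finite nonempty set of inputs, and each pair of a vertex and an input has its own finite nonempty set of edges. An edge carries an output word of length at most $\ell$, a cost in $\{0,\dots,W\}$ and a priority. It is either an *inner edge*, with a target in $V$, or an *exit*.

In each step, Max chooses an input and then Min chooses one of its edges. A strategy σ of Min has a start vertex and may use the whole history. A *σ-play* is a finite or infinite sequence of **inner** edges that can occur under σ. Histories that take an exit are thus disregarded.

Let $\mathrm{Out}_n(\sigma)\subseteq\Gamma^*$ be the set of concatenated outputs of the σ-plays of length $n$, and put
$$\mathrm{leak}(\sigma)=\limsup_n\frac1n\log\max\{1,|\mathrm{Out}_n(\sigma)|\}.$$
The strategy is *winning* if, on every infinite σ-play, the largest priority seen infinitely often is even.

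The *residual* $\sigma|\pi$ is the behavior of σ after a finite σ-play π. Prefixing the output of π is injective, so $\mathrm{leak}(\sigma|\pi)\le\mathrm{leak}(\sigma)$. Residuals also inherit winning and bounds on the mean cost.

A *minor* of $G$ is an arena obtained by deleting vertices and edges and turning edges into exits. For $U\subseteq V$, we obtain $G[U]$ by deleting the other vertices and the edges leading to them. We call $U$ *closed* if $G[U]$ is an arena.

## 3 Problem Definition

Fix $K$, $T$, an ω-regular language $L\subseteq\Gamma^\omega$, a cost semantics and a rational $\tau\ge0$. A *repair strategy* assigns to each finite initial path of $K$ a transition of $T$ that reads its last label. Along every path, these transitions must form a run from an initial state.

The strategy is a *τ-repair* if, along every infinite path, this run is accepting, writes a word of $L$ and has aggregated cost at most τ. We charge the run actually played, and we do not require Min to construct a run of an automaton for $L$.

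**Definition 1 (Optimal Leakage).** For a repair strategy σ, let $\mathrm{Out}_n(\sigma)$ be the set of words that it can write in its first $n$ steps. The *optimal leakage* $H(\tau)$ is the infimum of $\mathrm{leak}(\sigma)$ over all τ-repairs. It is ∞ if there is none.

The quantity $\log|\mathrm{Out}_n(\sigma)|$ is the largest min-entropy leakage, over all priors, of the map from paths to outputs [15]. The eavesdropper sees neither states nor costs nor the boundaries between rewritings.

**Definition 2 (Leakage Problems).** *Leakage synthesis* asks for the value $H(\tau)$ and a τ-repair attaining it. *Leakage approximation* asks for an algorithm computing $H(\tau)$ within a given ε. *Leakage comparison* asks whether $H(\tau)<h$ for a given rational $h$.

**The Repair Arena.** The transition sequences of $T$ that are accepting and write an infinite word of $L$ form an ω-regular language. Take a deterministic parity automaton $D$ for it.

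The *repair arena* has a start vertex $v_0$ and a vertex for each triple of states of $K$, $T$ and $D$. An input is a successor state of $K$, or an initial state at $v_0$. Its edges are the available transitions of $T$, with their outputs and costs and the priorities assigned by $D$. If no transition is available, an edge leads to a sink with a loop of odd priority. There are no exits. The τ-repairs correspond to the winning strategies from $v_0$ whose infinite plays all cost at most τ.

## 4 Leakage Synthesis

### 4.1 The Pressure of an Arena

We first ignore priorities. The *outcome* of a finite play is the triple $(w,u,c)$ of its output, last vertex and total cost. Let $\mathrm{Oc}_n(\sigma)$ be the set of outcomes of the σ-plays of length $n$. For $\theta\ge0$, put
$$Z_n(\sigma,\theta)=\sum_{(w,u,c)\in \mathrm{Oc}_n(\sigma)}2^{\theta c},\qquad Z_n(\theta)=\max_{v\in V}\ \min_{\sigma\text{ from }v}Z_n(\sigma,\theta).$$
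Playing an optimal $m$-step strategy and then an optimal $n$-step strategy shows that $Z_{m+n}\le Z_mZ_n$. By Fekete's lemma, we can define the *pressure* and its transform:
$$P_G(\theta)=\lim_n\frac1n\log Z_n(\theta)\in[-\infty,\infty),\qquad \Phi_G(\tau)=\sup_{\theta\ge0}\bigl(P_G(\theta)-\theta\tau\bigr).$$
The parameter θ is a price, in bits, for one unit of cost. The function $\Phi_G$ is convex and nonincreasing.

Given τ and a real $h\ge0$, call σ *feasible* if $\mathrm{leak}(\sigma)\le h$ and every infinite σ-play has mean cost at most τ.

**Theorem 1.** *In a nonempty arena $G$, every vertex has a feasible strategy if and only if $\Phi_G(\tau)\le h$.*

*Proof (Sketch).* For necessity, stop a feasible strategy at the first late moment at which it is nearly within budget, and restart it. This bounds the pressure at every price.

For sufficiency, we have a different good strategy for each price, and none of them need respect the budget on every play. Min records her debt and plays for a price proportional to it. At high prices the debt cannot grow. A quadratic potential shows that changing prices adds almost no leakage. ∎

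### 4.2 Optimal Leakage for Mean-RMs

We now define a function $E_G$ of τ by recursion. If $G$ has no inner edge, then $E_G=0$. Otherwise, let $F$ be the set of inner edges of largest priority.

- If this priority is even, let $G/F$ be $G$ with the edges of $F$ turned into exits, and put
$$E_G=\max\{\Phi_G,\ E_{G/F}\}.$$
- If it is odd, let $G_Y$ be $G[Y]$ with the edges of $F$ deleted. Let $G/Y$ be $G$ with the vertices of $Y$ deleted and the edges entering $Y$ turned into exits. Put
$$E_G=\min_Y\ \max\{E_{G_Y},\ E_{G/Y}\},$$
where $Y$ ranges over the nonempty sets for which $G_Y$ is an arena, and $\min\emptyset=\infty$.

Each call reduces the number of vertices plus inner edges. Hence $E_G$ is a finite min–max expression in transforms of minors, and the expression does not depend on τ.

For an arena with start vertex $v_0$, let $H_G(\tau)$ be the infimum of the leakage of winning strategies from $v_0$ whose infinite plays all have mean cost at most τ. For the repair arena of a Mean-RM, $H_G=H$.

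**Theorem 2.** *For every arena $G$ with start vertex $v_0$,*
$$H_G(\tau)=\min\{E_{G[U]}(\tau): U\text{ closed},\ v_0\in U\}.$$
*If this value is finite, some strategy attains it. In that case, for every $\varepsilon>0$, some finite-memory winning strategy has mean cost at most $\tau+\varepsilon$ and leakage at most $H_G(\tau)+\varepsilon$.*

In Example 1, the formula reduces to $H=\Phi_G$, with $P_G(\theta)=\log\min\{4^\theta,\,1+2^\theta,\,3\}$. The calculation is in Appendix A.4.

### 4.3 Optimal Leakage for Sup-, LimSup- and DSum-RMs

Bounds on Sup and LimSup are ω-regular, so they can be moved into $D$. Under DSum, any slack in the budget allows Min to ignore costs after finitely many steps. Until Max concedes such slack, she must play discount-optimal edges. In each case, Theorem 2 applies with all costs set to zero.

**Theorem 3.** *For a Sup-, LimSup- or DSum-RM and a rational τ, one can construct a finite min–max expression for $H(\tau)$ whose terms are $0$, $\infty$ and values $\Phi_{G'}(0)$ of arenas $G'$ with zero costs. If $H(\tau)$ is finite, some τ-repair attains it.*

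## 5 Leakage Approximation

Submultiplicativity gives upper bounds on the pressure, but no rate of convergence. To obtain one, suppose that after every $N$ steps Min reveals the current vertex, together with the cost and output length of the last block. Such an announcement has at most
$$D_N=|V|(N\ell+1)(NW+1)$$
possible values. It adds at most $(\log D_N)/N$ bits per step, and it turns the problem into one about matrices.

Choose an $N$-step strategy $\sigma_v$ from each vertex $v$, and form the matrix
$$M_{v,u}=\sum_{(w,c)\,:\,(w,u,c)\in\mathrm{Oc}_N(\sigma_v)}2^{\theta c}.$$
Let $r_N(\theta)$ be the least spectral radius of these finitely many matrices.

**Lemma 1.** *For all $N\ge1$ and $\theta\ge0$,*
$$P_G(\theta)\ \le\ \frac1N\log r_N(\theta)\ \le\ P_G(\theta)+\frac{\log D_N}{N}.$$

The error is independent of θ. It therefore survives the supremum over all prices, and the threshold need not be perturbed.

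**Theorem 4.** *Given $K$, $T$, $L$, one of the four cost semantics, and rationals $\tau\ge0$ and $\varepsilon>0$, one can decide whether $H(\tau)$ is finite and, if so, compute it within ε. For Mean, one can then also compute a finite-memory $(\tau+\varepsilon)$-repair with leakage at most $H(\tau)+\varepsilon$.*

## 6 Leakage Comparison

A two-counter machine has a finite control graph whose edges are instructions $\mathsf{inc}_i$, $\mathsf{dec}_i$ and $\mathsf{zero}_i$, for $i=1,2$. A decrement requires a positive counter, and $\mathsf{zero}_i$ requires a zero counter. Say that the machine *halts* if it can go from its initial state to its halting state, starting and ending with both counters zero. This is undecidable [12].

We associate with the machine a *token game*, played in rounds. The current token is one of ★, 1, 2 and 3. In each move Min, who sees the token, issues a command. Max then selects an option, which carries a *gain* $g\in\{-1,0,1\}$.

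The commands of a round are $\mathsf{start}$, then any number of $\mathsf{pump}$ commands, then the instructions along a control path from the initial state. At the halting state Min may issue $\mathsf{stop}$.

| Command | Options of Max |
|---|---|
| $\mathsf{start}$ | Choose any token, with gain −1. |
| $\mathsf{pump}$ | Token 3 gains −1, and either stays or ends the round with signal *side*. |
| $\mathsf{inc}_i$ | Token $i$ stays with gain −1. Token 3 stays with gain +1. |
| $\mathsf{dec}_i$ | Token $i$ stays with gain +1. Token 3 stays with gain −1. |
| $\mathsf{zero}_i$ | Token ★ may become $i$, with gain 0. |
| $\mathsf{stop}$ | End the round with signal *main* and gain 0. Token 3 may instead end it with signal *side* and gain −1. |

Under the four middle commands, a token that is not mentioned may stay with gain 0. Under these commands, every token also has the option of becoming, or remaining, ★ with gain 0.

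The *record* of a history consists of its commands and its signal, and its *weight* is $2^{\text{total gain}}$. A *round strategy* is a strategy of Min under which the round always ends. Its *mass* is the sum, over the records of complete rounds, of the largest weight with which each record occurs.

**Lemma 2.** *Some round strategy has mass less than 1 if and only if the machine halts.*

Tokens 1 and 2 store the counters in their weights, and token 3 stores a reserve. Min can cheat by giving different commands to different tokens. Doing so creates another record, whose weight cancels anything she could gain.

**Theorem 5.** *It is undecidable whether $H(\tau)<1$. This holds with $L=\Gamma^\omega$ in each of the following cases:*

*(a) all costs are zero, $\tau=0$, each transition writes at most one letter, and the semantics is any of the four;*

*(b) the RM is letter-to-letter with costs in $\{0,1,2\}$, $\tau=1$, and the semantics is Mean.*

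*Proof (Sketch).* The RM plays rounds forever and writes their records, interleaved with symbols copied from the input. Gains are represented by elapsed time in (a) and by costs in (b). The copied symbols are calibrated so that mass 1 corresponds to one bit per step. ∎

## 7 Conclusion

The least leakage of a cost-bounded repair is attained, is described by finitely many pressures, and can be approximated to any precision. Its strict comparison with a rational is undecidable. We have not determined the complexity of approximation, nor whether $H(\tau)=0$ is decidable. Randomized repairs, which can spread one trace over several outputs, also remain to be studied.

## A Proofs from Section 4

Fix τ and $h\ge0$. The *excess* of a play π of total cost $c$ is $e(\pi)=c-\tau|\pi|$. The excess of one edge has absolute value at most $\Lambda=\max\{W,\tau,1\}$.

Call σ *δ-bounded* if there is a constant $C\ge0$ such that, for all $n$ and all σ-plays π of length $n$,
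$$|\mathrm{Out}_n(\sigma)|\le2^{(h+\delta)n+C}\qquad\text{and}\qquad e(\pi)\le\delta n+C.$$
Call σ *tame* if it is δ-bounded for every $\delta>0$. Tame strategies are feasible.

### A.1 Splicing Strategies

**Lemma 3.** *Let $\mathcal S$ be a finite set of strategies in minors of $G$. Suppose that each σ-play of length $n$ is a concatenation of at most $k(n)$ segments, each a single edge or a play of a member of $\mathcal S$.*

1. *If the members of $\mathcal S$ are δ-bounded, there is an $\alpha>0$, independent of σ, such that σ is $2\delta$-bounded whenever $k(n)\le\alpha n+O(1)$.*
2. *If they are tame and $k(n)=o(n)$, then σ is tame.*

*Proof.* For some $C$, a segment of length $m$ has excess at most $\delta m+C$ and has one of at most $2^{(h+\delta)m+C}$ outputs. For any $0<x<1$, the number of ways to choose the segment lengths is at most
$$\sum_{j\le k(n)}\binom nj\le x^{-k(n)}(1+x)^n.$$
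Hence the excess is at most $\delta n+Ck(n)$, and
$$\log|\mathrm{Out}_n(\sigma)|\le(h+\delta)n+n\log(1+x)+(C-\log x)\,k(n).$$
Choose $x$ with $\log(1+x)\le\delta/2$, and then α with $(C-\log x)\alpha\le\delta/2$. This proves the first claim. Applying it for every δ proves the second. ∎

### A.2 Proof of Theorem 1

**Necessity.** Let $\sigma_v$ be feasible from $v$. Fix $\theta\ge0$ and $\delta>0$, and put $h'=h+(\theta+1)\delta$.

For an integer $n_0\ge1$, a *piece* from $v$ is a prefix-minimal $\sigma_v$-play π with $|\pi|\ge n_0$ and $e(\pi)\le\delta|\pi|$. Every infinite $\sigma_v$-play begins with a piece. By König's lemma, only finitely many $\sigma_v$-plays have no piece as a proper prefix.

Give each pair (length, outcome) the weight $2^{\theta e-h'n}$, where $n$ is the length and $e$ the excess. The pairs realized by pieces from $v$ have total weight at most
$$\sum_{n\ge n_0}|V|(nW+1)\,|\mathrm{Out}_n(\sigma_v)|\,2^{-(h+\delta)n}.$$
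This series converges, so we can choose $n_0$ to make it at most $1/2$ for every $v$.

Let σ start as $\sigma_v$, and restart as $\sigma_u$ whenever it completes a piece at $u$. Each finite σ-play consists of some number $j$ of pieces and a remainder from a finite set. Weights multiply along this decomposition. So, for a constant $C$ and all $n$,
$$2^{-(\theta\tau+h')n}Z_n(\sigma,\theta)\le C\sum_{j\ge0}2^{-j}.$$
This holds for every start vertex, so $P_G(\theta)-\theta\tau\le h'$. Letting δ tend to zero, for each θ, gives $\Phi_G(\tau)\le h$.

**Sufficiency.** We prove a stronger statement.

**Lemma 4.** *If $\Phi_G(\tau)\le h$, then every vertex has a tame strategy and, for every $\delta>0$, a δ-bounded finite-memory strategy.*

*Proof.* Fix a rational $\delta>0$, and put $\Theta=(h+\delta)/\delta$ and $z_N(\theta)=2^{-\theta\tau N}Z_N(\theta)$. For each θ we have $\lim_N\frac1N\log z_N(\theta)\le h$. Moreover,
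$$z_N(\theta')\le2^{\Lambda N|\theta-\theta'|}z_N(\theta).$$
Using a finite grid of prices, we find one $N$ such that $z_N(\theta)\le 2^{(h+\delta)N}$ for all $\theta\in[0,\Theta+1]$. For each such θ and each $v$, choose an $N$-step strategy $\sigma_{v,\theta}$ with
$$\sum_{(w,u,c)\in\mathrm{Oc}_N(\sigma_{v,\theta})}2^{\theta(c-\tau N)}\le2^{(h+\delta)N}.\tag{1}$$

Put $J=(\Lambda+\delta)N$, and choose $\kappa>0$ with $\kappa J\le1$ and $\kappa J^2/2\le\delta N$. Min plays in blocks of $N$ steps and keeps a debt $d$, initially zero. In a block that starts at $v$ with debt $d$, she follows $\sigma_{v,\kappa d}$. If the block has excess $e$, the new debt is
$$d'=\max\{0,\ d+e-\delta N\}.$$

*The debt is bounded.* If $\kappa d<\Theta$, then $\kappa d'\le\Theta+1$. If $\Theta\le\kappa d\le\Theta+1$, then applying (1) to a single summand gives $e\le(h+\delta)N/\Theta=\delta N$, so $d'\le d$. The price therefore stays in $[0,\Theta+1]$, and the strategy is well defined.

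After $k$ blocks, the excess is at most $\delta Nk+(\Theta+1)/\kappa$. Since δ and τ are rational, the debt takes finitely many values. The strategy thus has finite memory.

*There are few outputs.* Let $\psi(d)=\kappa d^2/2$. Since $|e-\delta N|\le J$,
$$\psi(d')\le\frac\kappa2(d+e-\delta N)^2\le\psi(d)+\kappa d\,e+\delta N.$$
Summing over the outcomes of the block and using (1), we get
$$\sum2^{\psi(d')}\le2^{\psi(d)}\,2^{(h+2\delta)N}.$$
A sequence of block outcomes determines the vertex and the debt, and hence the strategy for the next block. By induction, the sum of $2^{\psi(d)}$ over all sequences of $k$ block outcomes is at most $2^{(h+2\delta)Nk}$. As $\psi\ge0$, this also bounds the number of sequences. An unfinished block changes only the constants. The strategy is therefore $2\delta$-bounded, and δ was arbitrary.

*A tame strategy.* For each $j\ge1$, take $1/j$-bounded strategies from all vertices, with a common constant $C_j$. In stage $j$, follow the one for the current vertex for $t_j\ge1$ steps, where
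$$t_j\ge j\sum_{i\le j+1}(C_i+\log|V|).$$
Suppose that time $n$ lies in stage $j+1$, and that $n_i$ steps have been spent in stage $i$. Both the excess and $\log|\mathrm{Out}_n|-hn$ are at most
$$\sum_{i\le j+1}\Bigl(\frac{n_i}{i}+C_i+\log|V|\Bigr)\le\sum_i\frac{n_i}i+\frac nj=o(n).$$
This proves the lemma, and with it Theorem 1. ∎

### A.3 Proof of Theorem 2

**Lemma 5.** *If every vertex has a feasible winning strategy, then $E_G(\tau)\le h$. Conversely, if $E_G(\tau)\le h$, then every vertex has a tame winning strategy and, for every $\delta>0$, a δ-bounded finite-memory winning strategy.*

*Proof.* We use induction along the definition of $E_G$. Without inner edges, the only play is empty and both claims are immediate.

*Even priority.* Suppose that every vertex has a feasible winning strategy. Theorem 1 gives $\Phi_G(\tau)\le h$. The same strategies are feasible and winning in $G/F$, where they have fewer plays. By induction, $E_{G/F}(\tau)\le h$.

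Conversely, let Min play in phases. In phase $i$, she follows a tame winning strategy of $G/F$ until she takes an edge of $F$. She then follows a tame strategy from Lemma 4 for $i$ steps.

A play with infinitely many phases sees $F$ infinitely often. Any other infinite play ends with a winning play of $G/F$. The strategy is therefore winning. Its plays of length $n$ have $O(\sqrt n)$ segments, so it is tame by Lemma 3.

For finite memory, use $\delta/2$-bounded finite-memory components, and replace $i$ by a constant $m$. There are then at most $3(n/m+1)$ segments, and Lemma 3 applies when $m$ is large.

*Odd priority.* Suppose that every vertex has a feasible winning strategy, and let σ be one of them. Some finite σ-play π has no continuation under σ that uses an edge of $F$. Otherwise, repeated extension would give an infinite σ-play with infinitely many edges of $F$.

Let $Y$ be the set of vertices visited by plays of $\sigma|\pi$, including its start vertex. This residual only chooses exits, or edges outside $F$ that lead into $Y$. Hence $G_Y$ is an arena, and residuals of σ are feasible and winning from all its vertices. The given strategies from vertices outside $Y$ remain feasible and winning in $G/Y$. By induction, $E_G(\tau)\le h$.

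Conversely, take a set $Y$ that attains the minimum. Min follows the strategy for $G/Y$ until the play is in $Y$, and the strategy for $G_Y$ from then on. This is winning and uses at most three segments, so Lemma 3 gives both conclusions. ∎

To prove Theorem 2, let σ be feasible and winning from $v_0$. The set $U$ of vertices that it visits is closed. Its residuals are feasible and winning from every vertex of $G[U]$, so $E_{G[U]}(\tau)\le h$.

Conversely, if $E_{G[U]}(\tau)\le h$ for a closed $U\ni v_0$, then Lemma 5 gives a feasible winning strategy from $v_0$. This proves the formula. Taking $h=H_G(\tau)$ in Lemma 5 gives attainment, and taking $\delta=\varepsilon$ gives the finite-memory strategy. ∎

### A.4 Details of Example 1

The RM has one state, and we can take $D$ to have one state and priority 0. Every reachable vertex is reached under every strategy. Theorem 2 therefore gives $H=\max\{0,\Phi_G\}$, which equals $\Phi_G$ because $P_G(0)\ge0$.

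Put $z=2^\theta$. Let $Z'_n$ be the minimum, over strategies, of $\sum_w z^{c(w)}$, where $c(w)$ is the largest cost of an $n$-step play with output $w$. Then
$$Z'_n\le Z_n(\theta)\le|V|(2n+1)Z'_n.$$
Repeating the best one-step rule gives $Z'_n\le(Z'_1)^n$. Keeping only a costliest first step for each first output letter gives $Z'_{n+1}\ge Z'_1Z'_n$. Hence $P_G(\theta)=\log Z'_1$.

A one-step rule that uses # has value at least $z^2$, with equality if it uses nothing else. Without #, the least value is $1+\min\{z,2\}$. So $Z'_1=\min\{z^2,1+z,3\}$, with breakpoints at $z=\varphi$ and $z=2$.

On each of the three intervals, $P_G(\theta)-\theta\tau$ is convex in θ, and on the last it is nonincreasing. Its supremum is thus attained at some $z\in\{1,\varphi,2\}$, which gives the stated formula. ∎

### A.5 Proof of Theorem 3

Write $G^0$ for $G$ with all costs set to zero.

For Sup, let $D$ also check that every cost is at most τ. For LimSup, let it check that all but finitely many are. In both cases $H(\tau)=H_{G^0}(0)$, and Theorem 2 applies.

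For DSum, let $G$ be the repair arena and let $U\ni v_0$ be closed. On $G[U]$, the equations
$$\mathrm{val}_U(v)=\max_{\text{input}}\ \min_{\text{edge}}\ \bigl(\text{cost}+\lambda\,\mathrm{val}_U(\text{target})\bigr)$$
have a unique solution, which is nonnegative, rational and computable [19]. Call an edge *minimizing* if it attains the minimum for its input. Call an input *tight* if it attains the maximum.

Obtain $A_U$ from $G[U]^0$ by keeping only the minimizing edges and turning those of non-tight inputs into exits. Define
$$f(U)=\begin{cases}E_{G[U]^0}(0)&\text{if }\mathrm{val}_U(v_0)<\tau,\\ \max\{E_{G[U]^0}(0),\,H_{A_U}(0)\}&\text{if }\mathrm{val}_U(v_0)=\tau,\\ \infty&\text{otherwise.}\end{cases}$$
We claim that $H(\tau)=\min_Uf(U)$.

Along a play through $v_0,v_1,\ldots$ in $U$, put
$$a_n=\sum_{i<n}\lambda^ic_i+\lambda^n\mathrm{val}_U(v_n).$$
This converges to the discounted cost. After a tight input it does not decrease, and it increases strictly unless the edge is minimizing. After a minimizing edge it does not increase. If that edge answers a non-tight input, then $a_{n+1}\le a_n-\gamma\lambda^n$ for a constant $\gamma>0$.

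*Lower bound.* Let σ be a τ-repair of leakage $h$, and let $U$ be the set of vertices it visits. Its residuals and Lemma 5 give $E_{G[U]^0}(0)\le h$. Since Max can always choose tight inputs, $\mathrm{val}_U(v_0)\le\tau$.

If equality holds, σ must choose minimizing edges as long as all inputs have been tight. It therefore induces a strategy in $A_U$ whose plays are σ-plays, so $H_{A_U}(0)\le h$. In either case $f(U)\le h$.

*Upper bound.* Let $h=f(U)<\infty$. If $\mathrm{val}_U(v_0)=\tau$, Min begins with a tame winning strategy of $A_U$. Plays that never exit are winning and cost exactly τ.

After an exit, or at once if $\mathrm{val}_U(v_0)<\tau$, we have $a_n\le\tau-\gamma'\lambda^n$ for a constant $\gamma'>0$. Min then plays $m$ minimizing edges, where $\lambda^mW/(1-\lambda)\le\gamma'$. Every continuation now has total cost at most
$$a_{n+m}+\lambda^{n+m}W/(1-\lambda)\le\tau.$$
She finishes with a tame winning strategy of $G[U]^0$. The result is a τ-repair whose plays have at most $m+3$ segments. By Lemma 3, applied with zero costs, its leakage is at most $h$. ∎

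## B Proofs from Section 5

### B.1 Proof of Lemma 1

Repeating the block strategies that define a matrix $M$ gives $Z_{kN}(\theta)\le\|M^k\mathbf 1\|$. Gelfand's formula yields the first inequality.

For the second, define an operator on nonnegative vectors by $(Ax)_v=\min_M(Mx)_v$. It is monotone and positively homogeneous. Since rows are chosen independently, each $x$ has a single matrix $M$ with $Mx=Ax$. We show that, for all $k\ge1$,
$$r_N(\theta)^k\le\|A^k\mathbf 1\|\le D_N^k\,Z_{kN}(\theta).\tag{2}$$
The lemma follows by letting $k$ tend to infinity.

*Left inequality.* Suppose that $r>0$ and $\|A^k\mathbf 1\|<r^k$. For small $\eta>0$, the operator $A_\eta x=Ax+\eta x$ satisfies $A_\eta^k\mathbf 1\le r^k\mathbf 1$. The coordinatewise minimum
$$x=\min_{0\le j<k}r^{-j}A_\eta^j\mathbf 1$$
is positive. By monotonicity, $A_\eta x\le r\cdot r^{-j}A_\eta^j\mathbf 1$ for $1\le j\le k$, and the case $j=k$ gives $A_\eta x\le r\mathbf 1$. Hence $Ax\le rx$. Some matrix therefore satisfies $Mx\le rx$, so $r_N(\theta)\le\rho(M)\le r$.

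*Right inequality.* For σ from $v$, let $S_k(\sigma)$ be the sum of $2^{\theta(c_1+\dots+c_k)}$ over the sequences of block outcomes $(w_i,u_i,c_i)_{i\le k}$ realized by σ-plays of length $kN$.

For each first outcome, choose one play π that realizes it. Every sequence realized by $\sigma|\pi$ can follow that outcome. By induction on $k$,
$$S_k(\sigma)\ge\sum_{(w,u,c)\in\mathrm{Oc}_N(\sigma)}2^{\theta c}(A^{k-1}\mathbf 1)_u\ge(A^k\mathbf 1)_v.$$
A sequence is determined by its concatenated output and the triples $(|w_i|,u_i,c_i)$. Hence $S_k(\sigma)\le D_N^kZ_{kN}(\sigma,\theta)$. Minimizing over σ and maximizing over $v$ proves (2). ∎

### B.2 Proof of Theorem 4

Write $\tau=p/q$ and $z=2^{\theta/q}$. The entries of the matrices $2^{-\theta\tau N}M$ are explicit sums of monomials $z^{qc-pN}$. For a nonnegative matrix, $\rho(M)<r$ holds exactly when $Mx<rx$ for some positive vector $x$. Therefore
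$$s_N=\sup_{\theta\ge0}2^{-\theta\tau N}r_N(\theta)$$
is definable in the ordered field of reals. By Tarski's decision procedure, we can decide whether it is infinite, and otherwise compute it as an algebraic number.

Lemma 1 gives
$$\Phi_G(\tau)\le\frac1N\log s_N\le\Phi_G(\tau)+\frac{\log D_N}N.$$
So we can recognize the values $\pm\infty$ of $\Phi_G(\tau)$, and approximate every finite value. Minima and maxima do not increase the error. Theorems 2 and 3 now give the first claim.

For the second claim, compute an estimate $a$ of $H(\tau)$ within $\varepsilon/8$, and enumerate the finite-memory strategies σ. The product of σ with the repair arena is an arena $G_\sigma$ in which Min has no choices. The value $H_{G_\sigma}(\tau+\varepsilon)$ is $\mathrm{leak}(\sigma)$ if σ is a $(\tau+\varepsilon)$-repair, and ∞ otherwise.

Estimate this value within $\varepsilon/8$, and return σ if the estimate is at most $a+3\varepsilon/4$. Any strategy returned has the required properties. By Theorem 2, applied with $\varepsilon/2$, some strategy is returned. ∎

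## C Proofs from Section 6

### C.1 Proof of Lemma 2

We omit the factor $1/2$ contributed by $\mathsf{start}$, and compare masses with 2.

*Suppose that the machine halts.* Let $B$ bound the sum of the counters along a halting run. Regardless of the token, Min issues $\mathsf{start}$, then $B$ pumps, then the instructions of the run, and then $\mathsf{stop}$.

By induction along the run, when the counters are $x_1$ and $x_2$, the largest weights of the tokens ★, 1, 2 and 3 are
$$1,\qquad2^{-x_1},\qquad2^{-x_2},\qquad2^{-(B-x_1-x_2)}.$$
Becoming ★ does not affect these maxima, because all weights are at most 1. Nor does $\mathsf{zero}_i$, because it is issued only when $x_i=0$. The mass is
$$\sum_{j=1}^B2^{-j}+1+2^{-B-1}=2-2^{-B-1}<2.$$

*Suppose that a round strategy has mass less than 2.* Consider the *reference history*, in which Max chooses ★ and keeps it. It ends with $\mathsf{stop}$, after some number $B$ of pumps, and its record contributes at least 1.

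Along its commands, update integers $x_1,x_2,x_3$, all initially zero:

- $\mathsf{pump}$ increments $x_3$;
- $\mathsf{inc}_i$ moves one unit from $x_3$ to $x_i$;
- $\mathsf{dec}_i$ moves one unit from $x_i$ to $x_3$;
- $\mathsf{zero}_i$ sets $x_i$ to zero.

We maintain, for each $t\in\{1,2,3\}$, a *witness*. This is a history consistent with the strategy that has the same commands as the reference so far, token $t$, and weight $2^{-x_t}$. Witnesses exist after $\mathsf{start}$. Max can complete any witness without changing its weight, by becoming ★ or by answering $\mathsf{stop}$ with *main*.

No $x_t$ can be negative, since completing its witness would give a record of weight at least 2. After $j$ pumps, we therefore have $x_1+x_2+x_3\le j$, and every witness has weight at least $2^{-j}$. At those pumps, the witness for token 3 has produced $j$ *side* records, of total weight at least $1-2^{-j}$.

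The strategy must give each witness the same next command as the reference. Otherwise, completing that witness gives a further record, and the mass is at least
$$1+(1-2^{-j})+2^{-j}=2.$$
So all witnesses can be extended. At $\mathsf{zero}_i$, the new witness for $i$ branches off the reference history.

At $\mathsf{stop}$, the witness for token 3 gives one more *side* record. Hence
$$2>1+(1-2^{-B})+2^{-x_3-1},$$
which forces $x_3\ge B$. Thus $x_3=B$ and $x_1=x_2=0$, and no $\mathsf{zero}_i$ ever reduced the sum. All zero tests were correct and no counter became negative, so the machine halts. ∎

### C.2 Proof of Theorem 5

**Construction.** Let $K$ be the complete graph, with loops, on a sufficiently large input alphabet, with all states initial. The RM stores the current token and the legal next commands. Its only initial state, which is also its only final state, is the state between rounds.

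A move is simulated by two steps. In the first, the RM ignores its input and writes a legal command chosen by Min. In the second, the input encodes an available option of Max and a symbol $\beta\in\{1,\dots,k\}$. Every input letter encodes some such pair, and every pair is encoded. The RM writes one letter, consisting of β and the signal, if there is one.

Let $g$ be the gain of the option.

- In case (a), $k=8$ and all costs are zero. The move continues with $1-g$ steps that ignore the input and write nothing. The four semantics coincide, so we use Mean.
- In case (b), $k=4$ and the two steps cost $1$ and $1+g$.

Give a play π the weight $\mathrm{wt}(\pi)=2^{e(\pi)-|\pi|}$. In both cases, a move has weight $2^g/k$.

In case (b) we add two commands, each of which forms a complete round of one move, with signal *main*. The command $\mathsf{hide}$ has $k=2$ and $g=1$. The command $\mathsf{show}$ has $k=8$ and $g=-1$. Their steps also cost $1$ and $1+g$. Each of these rounds has $k$ outputs of weight $1/k$.

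Only the last letter of a round carries a signal, so the outputs of rounds form a prefix code.

**If the machine does not halt, then $H(\tau)\ge1$.** Let σ be a τ-repair. Every round ends on every play. By König's lemma, a round that starts after a given history has finitely many continuations.

Let μ be the sum, over the outputs of such a round, of the largest weight of a continuation with that output. We claim that $\mu\ge1$. Restrict Max to one letter for each encoded pair, and to one fixed letter at ignored steps. This cannot increase μ. If the first command is $\mathsf{hide}$ or $\mathsf{show}$, the restricted sum is 1.

Otherwise, choose the symbols $\beta_1,\beta_2,\ldots$ independently and uniformly. Fixing them turns σ into a round strategy of the token game. An output of $m$ moves specifies a record and $m$ symbols, and the factor $k^{-m}$ in its weight is the probability of those symbols. The restricted sum is therefore the expected mass of this round strategy. By Lemma 2 it is at least 1.

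Now build a tree of σ-plays, rooted at the empty play. The children of a node are obtained by choosing, for each output of the next round, one continuation of largest weight. The children together weigh at least as much as their parent. By the prefix-code property, distinct nodes have distinct outputs.

Suppose that $\mathrm{leak}(\sigma)<1-\delta$ for some $\delta>0$, and fix $n_0$. Every infinite branch has mean cost at most τ, so it has a first node with $|\pi|\ge n_0$ and $e(\pi)\le\delta|\pi|$. By König's lemma these nodes form a finite cut, whose total weight is at least that of the root. Hence
$$1\le\sum_{n\ge n_0}|\mathrm{Out}_n(\sigma)|\,2^{(\delta-1)n}.$$
The right side tends to zero as $n_0$ grows, which is a contradiction.

**If the machine halts, then $H(\tau)<1$.** Confine Min, in each round, to the command sequence from the first part of Appendix C.1. In case (b), also allow $\mathsf{hide}$ and $\mathsf{show}$. The reachable positions form a finite arena $G$. Its rounds have bounded length, so all its infinite plays are accepting runs with infinite output. By Theorem 1, it suffices to show that $\Phi_G(\tau)\le h$ for some $h\in[0,1)$.

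For any one type of round, put
$$\mu(\theta,h)=\sum_w\ \max_{\pi\text{ with output }w}2^{\theta e(\pi)-h|\pi|},$$
where π ranges over the rounds of that type. Let σ repeat this type of round. From any vertex, a σ-play consists of complete rounds between a bounded prefix and a bounded suffix. Each output belongs to at most $|V|(nW+1)$ outcomes, so for a constant $C$,
$$2^{-(\theta\tau+h)n}Z_n(\sigma,\theta)\le C(nW+1)\sum_{j\ge0}\mu(\theta,h)^j.$$
Thus $\mu(\theta,h)<1$ implies $P_G(\theta)-\theta\tau\le h$.

For the round that simulates the halting run, μ is continuous. Its value $\mu(1,1)$ is the mass of that round strategy, which is less than 1.

In case (a), μ does not depend on θ, so a single $h<1$ works for every price.

In case (b), choose $\eta\in(0,1)$ so small that $h=1-\eta/3$ satisfies $\mu(\theta,h)<1$ whenever $|\theta-1|\le\eta$. For $\theta<1-\eta$, the round $\mathsf{hide}$ gives $\mu=2^{1+\theta-2h}<1$. For $\theta>1+\eta$, the round $\mathsf{show}$ gives $\mu=2^{3-\theta-2h}<1$.

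In both cases $\Phi_G(\tau)\le h<1$, and so $H(\tau)<1$. ∎
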